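\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\phii}{\varphi}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\To}{\Rightarrow}

\title{Least Failure: The Highest Achievable Standard for Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract} \noindent
When no test converges to the truth everywhere, Lin (2026) advises us to aim at the highest standard that can be achieved. I ask whether such a standard exists, and what it is. If the set on which a test fails is measured by a capacity, a Hausdorff measure, or Hausdorff dimension, then every testing problem has a test whose failure is least, in all open regions at once. For packing dimension this is false. The main result computes the least failure of finite-precision tests, for every Borel problem and every 2-alternating capacity. It is the supremum of the weights of the compact families of partial priors in which those concentrated on either hypothesis are dense. So Lin's obstruction, moved from distributions to priors, accounts for all unavoidable failure. A formula for the least dimension of failure follows. A last theorem identifies the senses of ``almost all'' that are achievable in every Borel problem: under a definability assumption, they are exactly those given by continuous submeasures.
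\end{abstract}

\section{Introduction}

Suppose that every test of a hypothesis fails, somewhere, to converge to the truth. Is there still a best test? Lin (2026) distinguishes three ways of responding to such a problem. We may change the target (Way 1), add assumptions (Way 2), or keep the problem and pursue the highest standard of convergence that it allows (Way 3). He develops Way 3 through Baire category. His main theorem says that, if both hypotheses are dense in their union, a finite-precision test that is consistent on a dense part of each is consistent only on a meager set.

Way 3 presupposes that a highest achievable standard exists. This is far from automatic. Any one point of failure can be repaired, so no nonempty failure set is minimal under inclusion. Lin's own theorem exhibits two standards that can be met separately but not together. And even when failure is measured by a single number, every test may be beaten by another, as we will see. So two questions need answers. For which ways of measuring failure is there a least failure? And when there is one, what feature of the hypotheses determines it?

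The first question has a simple and broad answer. A least failure exists in every problem, provided that every set lies in a $G_\delta$ set of the same size (Theorem 1, in Section 3). This covers prior probability, the familiar upper probabilities of robust Bayesian statistics, and Hausdorff measure and dimension. One test is best for countably many such measures of size at once, and it can be taken to satisfy Lin's minimum qualification of dense consistency in each hypothesis.

The second question is harder. One would like to answer it by finding a least favorable prior. But against any single prior, some test fails with probability zero. What takes the place of a least favorable prior is a compact {\em family} of priors, in which those sure of the first hypothesis and those sure of the second are both dense. The main result is that such families determine the least failure exactly (Theorem 2, in Section 4). Section 5 draws consequences. The three ways have the same price. One test can match an oracle who is told which background assumption holds. And the least Hausdorff dimension of failure is given by an analogue of Frostman's lemma (Theorem 3). It takes every value in $[0,1]$ among coin-tossing problems that Baire category treats alike.

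Lin also asks where the minimum qualification should be set. Theorem 4, in Section 6, finds the ``almost everywhere'' standards that never force us back to Way 1 or Way 2. Doob's (1949) standard, consistency with prior probability one, is among them. The theorem is a converse to Doob's, with continuous submeasures in place of priors.

Earlier work treats the two ends of this range. At one end is the question of whether failure can be avoided altogether, answered topologically by Dembo \& Peres (1994), Genin \& Kelly (2017), and Boeken, Skapinakis, Genin \& Mooij (2026). Its counterpart in descriptive set theory is the theorem of Hurewicz (1928), as extended by Kechris, Louveau \& Woodin (1987); Theorem 2 is a version of that theorem for capacities. At the other end is failure on a set that is null for one prior (Doob 1949; Cover 1973; Kleijn 2017, Proposition 2.5). For Cover's problem of whether a mean is rational, the possible failure sets are described in a recent preprint ({\em Exact Exceptional Sets}, arXiv:2612.45222). The capacities used here are of the kind for which Huber \& Strassen (1973) proved a Neyman--Pearson lemma, though mine are placed on the states of the world rather than on the data.

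\section{Definitions}

I use Lin's framework. Data are IID in a Polish space ${\cal X}$. A {\em problem} is a pair of disjoint sets $H_0, H_1$ of Borel probability measures on ${\cal X}$. Their union $W$ carries the weak topology, and topological terms are relative to $W$ unless stated otherwise. The problem is {\em Borel} iff $H_0$ and $H_1$ are Borel in the space of all probability measures on ${\cal X}$.

A {\em test} $\phii$ is a sequence of measurable maps $\phii_n : {\cal X}^n \to \{0,1,\texttt{?}\}$. It has {\em finite precision} iff the sets $\{\phii_n = 0\}$ and $\{\phii_n = 1\}$ are open. In that case $\PP \mapsto \PP^n\{\phii_n = i\}$ is lower semicontinuous for $i=0,1$, by the Portmanteau theorem. The test is {\em consistent} at $\PP \in H_i$ iff $\PP^n\{\phii_n = i\} \to 1$. Its {\em failure set} $\Fail(\phii)$ consists of the points of $W$ at which it is not consistent. It is {\em densely consistent} iff it is consistent on a dense subset of each hypothesis.

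A {\em scale} is a map $\sigma$ from the subsets of $W$ to $[0,\infty]$ such that:
\begin{itemize}
\item $\sigma(A) \le \sigma(B)$ whenever $A \subseteq B$;
\item $\sigma(\bigcup_n A_n) = \sup_n \sigma(A_n)$ whenever $A_1 \subseteq A_2 \subseteq \cdots$ ({\em continuity from below});
\item every $A$ lies in a $G_\delta$ set $G$ with $\sigma(G) = \sigma(A)$ (the {\em hull property}).
\end{itemize}
Hausdorff dimension and $s$-dimensional Hausdorff measure are scales, for any metric that induces the topology of $W$. The indicator of being nonmeager generally lacks the hull property.

A {\em capacity} on a separable metric space is a monotone map $\gamma$ from the open sets to $[0,1]$ that vanishes at $\varnothing$, is continuous from below, and is {\em 2-alternating}:
\[
\gamma(U \cup V) + \gamma(U \cap V) \le \gamma(U) + \gamma(V).
\]
Here are some capacities on $W$:
\begin{itemize}
\item any prior $\pi$, that is, any Borel probability measure on $W$;
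\item the $\varepsilon$-contamination of a prior, $\gamma(U) = (1-\varepsilon)\pi(U) + \varepsilon$ for $U \ne \varnothing$;
\item the probability that a random compact subset of $W$ meets $U$;
\item the dyadic Hausdorff contents of Section 5.
\end{itemize}

Extend $\gamma$ to all sets by $\gamma(A) = \inf\{\gamma(U) : U \supseteq A \text{ open}\}$. The extension is 2-alternating and has the hull property. It is also continuous from below, and hence a scale (Choquet 1954). Indeed, let $A_n$ increase, and take open $U_n \supseteq A_n$ with $\gamma(U_n) \le \gamma(A_n) + \varepsilon 2^{-n}$. Since $(U_1 \cup \cdots \cup U_{n-1}) \cap U_n \supseteq A_{n-1}$, induction gives $\gamma(U_1 \cup \cdots \cup U_n) \le \gamma(A_n) + \varepsilon(1-2^{-n})$.

Let $M(W)$ be the separable metrizable space of finite Borel measures on $W$, under weak convergence. The {\em core} of $\gamma$ is the closed convex set
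\[
\core(\gamma) = \{\rho \in M(W) : \rho(U) \le \gamma(U) \text{ for all open } U\}.
\]
Its members, which I call {\em partial priors}, satisfy $\rho(B) \le \gamma(B)$ for all Borel $B$. For a Borel problem, $\gamma(\Fail(\phii))$ is the supremum of $\rho(\Fail(\phii))$ over the core, by Lemma 3 below. So it is a worst-case prior probability of failure.

The last definition transfers Lin's notion of intertwined hypotheses to priors.
\begin{itemize}
\item An {\em intertwined family} is a nonempty compact set $S \subseteq M(W)$ such that, for each $i \in \{0,1\}$, the members of $S$ concentrated on $H_i$ are dense in $S$.
\item The {\em weight} of $S$ is $\min_{\rho \in S} \rho(W)$.
\end{itemize}
The zero measure by itself is an intertwined family, of weight $0$.

\section{The Existence Result}

In this section, ``test'' may be read throughout as ``finite-precision test'', or throughout as ``arbitrary test''.

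\begin{theorem}
For any problem and any countable collection of scales, there is a densely consistent test $\phii^*$ such that
\[
\sigma\bigl(\Fail(\phii^*) \cap U\bigr) \le \sigma\bigl(\Fail(\phii) \cap U\bigr)
\]
for every test $\phii$, every scale $\sigma$ in the collection, and every open set $U \subseteq W$.
\end{theorem}

\begin{remark*}
The hypotheses need not be measurable, and the rival test $\phii$ need not be densely consistent. Dense consistency can cost a comeager set, as Lin shows, but it costs nothing on any scale.
\end{remark*}

\begin{example*}
The hull property cannot be dropped. Identify a coin with its bias, so that $W = [0,1]$ and all tests have finite precision. Inside the $j$th open interval with rational endpoints, choose an open interval $I_j$ of length at most $2^{-j}$. Choose a nonempty compact Lebesgue-null set $C_j \subseteq I_j$. Let $H_0 = \bigcup_j C_j$, and let $H_1$ be the rest. Both are dense. By Lemma 1 below, some test $\psi^k$ converges to $0$ on $C_1 \cup \cdots \cup C_k$ and to $1$ elsewhere. It fails only within $\bigcup_{j>k} C_j$.

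Let $C_j$ have packing dimension $1/(j+1)$. Then the packing dimension of $\Fail(\psi^k)$ tends to $0$, but no test attains $0$. For a densely consistent test fails on a comeager set, by Lin's theorem, and such a set has packing dimension $1$. Any other test fails throughout $H_i \cap J$ for some $i$ and some open interval $J$, and this set has positive packing dimension. So, as measured by packing dimension, every test is beaten by another.

Hausdorff dimension behaves differently. The test $\psi^k$ is consistent on the closed set $W \setminus \bigcup_{j>k} I_j$. So Lemma 1 gives a test that fails only within $\limsup_j I_j$, which has Hausdorff dimension $0$. This remains true if we choose each $C_j$ to have dimension $1$.
\end{example*}

Two lemmas are needed. The first uses the method of Cover (1973) and Dembo \& Peres (1994): trust the first closed set that fits the data.

\begin{lemma}[The Gluing Lemma]
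Let $F_1, F_2, \ldots$ be closed in $W$, and for each $k$ let $\phii^k$ be a test consistent on $F_k$. Then some test is consistent on $\bigcup_k F_k$.
\end{lemma}

\begin{proof}
Discard the empty sets. Choose continuous $g_j : {\cal X} \to [0,1]$ such that $d(\PP,\PP') = \sum_{j \ge 1} 2^{-j} |\int g_j \,d\PP - \int g_j \,d\PP'|$ metrizes the weak topology. The empirical measure $\hat\PP_n$ depends continuously on the sample, and the expectation of $d(\hat\PP_n, \PP)$ under $\PP^n$ is at most $n^{-1/2}$. For fixed $n$, the sets
\[
A_{n,k} = \bigl\{ d(\hat\PP_n, F_k) < n^{-1/4}, \text{ and } d(\hat\PP_n, F_j) > n^{-1/4} \text{ for all } j<k \bigr\}
\]
are disjoint and open in ${\cal X}^n$. Let $\phii_n = \phii^k_n$ on $A_{n,k}$, and let $\phii_n = \texttt{?}$ elsewhere. This preserves finite precision. Suppose that $k$ is least with $\PP \in F_k$. Then $d(\PP, F_j) > 0$ for $j<k$, so $\PP^n(A_{n,k}) \to 1$ by Markov's inequality. Hence $\phii$ is consistent at $\PP$.
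\end{proof}

Let $\LL$ be the collection of $F_\sigma$ subsets of $W$ on which some test is consistent. By the Gluing Lemma, $\LL$ is closed under countable unions. The constant tests show that it contains every $F_\sigma$ set that lies within one hypothesis. Hence it contains every countable set.

The second lemma is an exhaustion argument of a kind used in potential theory (Fuglede 1971).

\begin{lemma}[The Exhaustion Lemma]
Let $\tau$ be any second countable topology on $W$, and fix countably many scales. There is a set $K$, with $W \setminus K \in \LL$, such that
\begin{equation}\label{min}
\sigma\bigl((K \cap V) \setminus L\bigr) = \sigma(K \cap V)
\end{equation}
for each of these scales $\sigma$, each $\tau$-open $V$, and each $L \in \LL$.
\end{lemma}

\begin{proof}
Take a countable base of $\tau$ that is closed under finite unions. For each $\sigma$ and each basic $V$, choose a sequence in $\LL$ along which $\sigma(V \setminus L)$ tends to its infimum over $\LL$. Let $L^* \in \LL$ be the union of all the chosen sets, and put $K = W \setminus L^*$. Then $L^*$ attains each infimum. Comparing it with $L^* \cup L$ gives (\ref{min}) for basic $V$. Continuity from below extends (\ref{min}) to all $\tau$-open $V$.
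\end{proof}

\begin{proof}[Proof of Theorem 1]
Take $K$ from the Exhaustion Lemma, with $\tau$ the weak topology. Add to $W \setminus K$ a countable dense subset of each hypothesis. The result is in $\LL$, so some densely consistent test $\phii^*$ has $\Fail(\phii^*) \subseteq K$.

Given $\phii$, $\sigma$ and $U$, let $G$ be a $G_\delta$ set that contains $\Fail(\phii) \cap U$ and has the same size. Then $U \setminus G \in \LL$, so (\ref{min}) gives
\[
\sigma(\Fail(\phii^*) \cap U) \le \sigma(K \cap U) = \sigma(K \cap U \cap G) \le \sigma(G) = \sigma(\Fail(\phii) \cap U). \qedhere
\]
\end{proof}

\section{The Main Result: A Minimax Theorem}

From now on all tests have finite precision, unless stated otherwise. By Theorem 1, the quantity $\gamma(\Fail(\phii))$ has a minimum over tests, for each capacity $\gamma$. Call it the {\em least failure}.

\begin{theorem}
For any Borel problem and any capacity $\gamma$ on $W$,
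\[
\min_{\phii} \gamma\bigl(\Fail(\phii)\bigr) \;=\; \sup \bigl\{ \mathrm{weight}(S) : S \subseteq \core(\gamma) \text{ is an intertwined family} \bigr\}.
\]
In particular, either some test is consistent outside a set of capacity zero, or the core contains an intertwined family of positive weight, and not both.
\end{theorem}

\begin{remark*}
If $\gamma$ equals $1$ on every nonempty set, this characterizes pointwise consistency. If $\gamma$ is a prior, then $\rho \mapsto \rho(H_i)$ is continuous on the core. So every intertwined family in the core has weight $0$, and we recover consistency with prior probability one.

The space $W$ need not be a Baire space. Finite precision is used in the lower bound only for the semicontinuity of $\PP^n\{\phii_n = i\}$. So the formula also holds for arbitrary measurable tests whenever the weak and total variation topologies agree on $W$.
\end{remark*}

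\begin{remark*}
The formula is false for the upper probability of an arbitrary compact class of priors. Test whether the bias of a coin in $[0,\frac13] \cup [\frac23,1]$ is rational. The priors $\frac12 \delta_x + \frac12 \delta_{x+2/3}$, for $x \in [0,\frac13]$, form an intertwined family of weight $1$. Yet a test that converges to ``rational'' on the left interval and to ``irrational'' on the right fails with probability $\frac12$ under each of them.
\end{remark*}

The proof rests on two more lemmas and on Choquet's capacitability theorem, in the following form (Kechris 1995, Theorem 30.13). If $w$ is a capacity on a Borel subset $Y$ of a Polish space and $B \subseteq Y$ is Borel, then $w(B)$ is the supremum of $w(C)$ over compact $C \subseteq B$.

Say that $B$ is {\em full} for $w$ iff $w(B \cap U) = w(U)$ for every open $U$. Part (a) of the next lemma is essentially classical (Choquet 1954; Huber \& Strassen 1973). I include a proof because $Y$ need not be compact or complete.

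\begin{lemma}[The Density Lemma]
Let $w$ be a capacity on a Borel subset $Y$ of a Polish space. Let $B \subseteq Y$ be Borel, and let $E$ be the set of members of $\core(w)$ that are concentrated on $B$.
\begin{itemize}
\item[(a)] For every bounded continuous $f \ge 0$,
\[
\sup_{\rho \in E} \int f \, d\rho = \int_0^\infty w\bigl(B \cap \{f > t\}\bigr) \, dt .
\]
\item[(b)] If $B$ is full for $w$, then $E$ is dense in $\core(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $C_1 \supseteq \cdots \supseteq C_m$ be compact subsets of $B$. I claim that some $\rho \in E$ has $\rho(C_j) \ge w(C_j)$ for all $j$.

Partition $C_1$ into finitely many nonempty Borel cells $A_1, A_2, \ldots$ of diameter less than $1/n$, ordered so that each $C_j$ is the union of an initial segment. Let $\rho_n$ put the mass
\[
a_l = w(A_1 \cup \cdots \cup A_l) - w(A_1 \cup \cdots \cup A_{l-1})
\]
at a point of $A_l$. Then $\rho_n(C_j) = w(C_j)$. For any set $J$ of indices and any $l \in J$, the 2-alternating inequality gives
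\[
a_l \le w\Bigl(\bigcup_{k \in J,\, k \le l} A_k\Bigr) - w\Bigl(\bigcup_{k \in J,\, k < l} A_k\Bigr).
\]
Summing over $l \in J$, we get $\rho_n \le w$ on all unions of cells.

Let $\rho$ be a weak limit of a subsequence of $(\rho_n)$ on the compact set $C_1$. Then $\rho(C_j) \ge w(C_j)$. For open $U$, let $U_\delta$ be the open set of points at distance more than $\delta$ from $Y \setminus U$. Once $1/n < \delta$, every cell that meets $U_\delta$ lies in $U$. So $\rho_n(U_\delta) \le w(U)$, and hence $\rho(U_\delta) \le w(U)$. Letting $\delta \to 0$ shows that $\rho \in \core(w)$. This proves the claim.

\smallskip
\noindent{\em Part (a).} The inequality $\le$ follows from $\int f \,d\rho = \int_0^\infty \rho(B \cap \{f>t\})\,dt$. For the converse, fix $\delta > 0$ and $m$ with $f \le m\delta$. By capacitability, choose compact sets $C_j \subseteq B \cap \{f > j\delta\}$, for $1 \le j \le m$, with $w(C_j)$ as close as we like to $w(B \cap \{f>j\delta\})$. Taking unions, we may assume that they decrease. Since $f \ge \delta \sum_j 1_{C_j}$, the claim gives
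\[
\sup_{\rho \in E} \int f \,d\rho \;\ge\; \delta \sum_{j=1}^m w(B \cap \{f > j\delta\}) \;\ge\; \int_\delta^\infty w(B \cap \{f>t\}) \,dt .
\]
Now let $\delta \to 0$.

\smallskip
\noindent{\em Part (b).} Let $\rho_0 \in \core(w)$, and let $f$ be bounded and continuous. The set $E$ is closed under restricting measures to $\{f>0\}$. So, by (a) and fullness,
\[
\sup_{\rho \in E} \int f \,d\rho = \sup_{\rho \in E} \int f^+ \,d\rho = \int_0^\infty w(\{f>t\})\,dt \ge \int f \,d\rho_0 .
\]
As $E$ is convex, the Hahn--Banach theorem puts $\rho_0$ in its weak closure.
\end{proof}

The next lemma adapts Hurewicz's (1928) construction; compare Kechris (1995, Section 21.F).

\begin{lemma}[The Tree Lemma]
Let $e$ be a continuous map from a nonempty Polish space $D$ to a metric space $Y$, and let $Y_0, Y_1 \subseteq Y$. Suppose that the closure of $e(N)$ meets both $Y_0$ and $Y_1$, for every nonempty open $N \subseteq D$. Then the closure of $e(D)$ contains a nonempty compact set $S$ in which $S \cap Y_0$ and $S \cap Y_1$ are dense.
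\end{lemma}

\begin{proof}
Fix a complete metric on $D$. For finite sequences $s$ of natural numbers, define nonempty open sets $N_s \subseteq D$ and points $y_s \in Y$ by recursion, starting from $N_\varnothing = D$. Given $N_s$, choose $y_s \in Y_{|s| \bmod 2}$ in the closure of $e(N_s)$. For each $k$, the set of $z \in N_s$ with $e(z)$ at distance less than $2^{-|s|-k}$ from $y_s$ is open and nonempty. Choose $N_{sk}$ with closure inside this set and with diameter at most $2^{-|s|}$. Then
\begin{equation}\label{tree}
\mathrm{dist}(y_t, y_s) \le 2^{-|s|-k} \quad \text{whenever $t$ extends or equals $sk$.}
\end{equation}
Let $S$ be the closure of the set of all $y_s$. Since $y_{sk} \to y_s$ as $k \to \infty$, and $sk$ and $s$ have lengths of opposite parity, both $S \cap Y_0$ and $S \cap Y_1$ are dense in $S$.

For compactness, it suffices to show that every sequence $(y_{t_n})$ has a subsequence that converges in $Y$. By inspecting the first entries of the $t_n$, then the second entries, and so on, we can pass to a subsequence of one of three kinds.
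\begin{itemize}
\item The sequence $(t_n)$ is constant.
\item For a fixed $s$, each $t_n$ extends or equals $s k_n$, where $k_n \to \infty$. Then $y_{t_n} \to y_s$ by (\ref{tree}).
\item For a fixed infinite sequence $b$, each $t_n$ extends or equals $b|n$. By completeness, some $z$ lies in every $N_{b|n}$. Both $y_{t_n}$ and $e(z)$ are within $2^{1-n}$ of $y_{b|(n-1)}$. So $y_{t_n} \to e(z)$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem 2]
The two inequalities are proved separately. The first is Lin's category argument, run in a space of priors. (Falconer's (1994) theorem on large intersections is a related principle for Hausdorff content.)

\medskip
\noindent{\em Part 1: no test beats an intertwined family.} Let $S \subseteq \core(\gamma)$ be an intertwined family, let $\phii$ be a test, and let $O \supseteq \Fail(\phii)$ be open. For $i \in \{0,1\}$ and $k \ge 1$, put
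\[
F_{i,k} = \bigl\{ \PP \in W \setminus O : \PP^n\{\phii_n = i\} \le \tfrac12 \text{ for all } n \ge k \bigr\}.
\]
These sets are closed. Since $\phii$ is consistent on $W \setminus O$, they cover $W \setminus O$, and $F_{i,k}$ is disjoint from $H_i$.

For each $j \ge 1$, the set $\{\rho \in S : \rho(F_{i,k}) < 1/j\}$ is open in $S$. It is dense, because it contains the members concentrated on $H_i$. By Baire's theorem, some $\rho \in S$ lies in all of these sets, and so is concentrated on $O$. Thus $\mathrm{weight}(S) \le \rho(O) \le \gamma(O)$. Taking the infimum over $O$ gives $\mathrm{weight}(S) \le \gamma(\Fail(\phii))$.

\medskip
\noindent{\em Part 2: intertwined families approach the least failure.} If the least failure is $0$, the zero measure suffices. Otherwise, let $c \ge 0$ be smaller than the least failure. We construct an intertwined family in the core of weight at least $c$.

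\smallskip
\noindent{\em Step 1: a Polish space of partial priors.} Since $W$ is Borel, it has a zero-dimensional Polish topology $\tau$ that is finer than the weak topology and has the same Borel sets (Kechris 1995, Section 13). Apply the Exhaustion Lemma to $\tau$ and $\gamma$, obtaining $K$. Some test is consistent outside $K$, so $\gamma(K) > c$. Also, $K$ is a $G_\delta$ set, so $(K,\tau)$ is Polish.

Let $D$ be the set of members of $\core(\gamma)$ that are concentrated on $K$ and have total mass greater than $c$. It is nonempty, by part (a) of the Density Lemma with $f = 1$. Give $D$ the topology of weak convergence of measures on $(K,\tau)$. In that topology, membership in the core is a closed condition, and having mass greater than $c$ is an open one. So $D$ is Polish. The inclusion $e : D \to M(W)$ is continuous.

Fix a nonempty open $N \subseteq D$ and $i \in \{0,1\}$. The next two steps show that the closure of $N$ in $M(W)$ contains a measure concentrated on $H_i$.

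\smallskip
\noindent{\em Step 2: an auxiliary capacity.} Pick $\rho \in N$. Since $(K,\tau)$ is zero-dimensional and separable, each bounded continuous function on it is a uniform limit of continuous functions with finite range. So there are $\varepsilon>0$ and a partition of $K$ into relatively $\tau$-clopen sets $V_1, \ldots, V_m$ such that
\begin{equation}\label{nbhd}
\bigl\{ \rho' \in D : |\rho'(V_j) - \rho(V_j)| < \varepsilon \text{ for all } j \bigr\} \subseteq N .
\end{equation}
Shrink $\varepsilon$ so that $\rho(K) - m\varepsilon > c$.

Convergence in $M(W)$ does not keep track of the masses of the sets $V_j$. So we record them in an extra coordinate. Let $Y = W \times \{1,\ldots,m\}$, where $W$ has its weak topology. Define $\iota : K \to Y$ by $\iota(\PP) = (\PP, j)$ for $\PP \in V_j$. For open $U \subseteq Y$, put
\[
w(U) = \gamma(\iota^{-1} U).
\]
This is a capacity, because $\gamma$ is 2-alternating and continuous from below on arbitrary sets. Two Borel sets are full for $w$.
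\begin{itemize}
\item {\em The set $\iota(K)$.} If $O \supseteq \iota(K) \cap U$ is open, then $\iota^{-1}O \supseteq \iota^{-1}U$. So $w(O) \ge w(U)$.
\item {\em The set $B = H_i \times \{1,\ldots,m\}$.} Let $O \supseteq B \cap U$ be open, and let $L$ be the projection of $U \setminus O$ to $W$. Then $L$ is an $F_\sigma$ set within $H_{1-i}$, so $L \in \LL$. The set $\iota^{-1}U$ is relatively $\tau$-open in $K$. Hence (\ref{min}) gives
\[
w(U) = \gamma\bigl((\iota^{-1}U) \setminus L\bigr) \le \gamma(\iota^{-1}O) = w(O).
\]
\end{itemize}

\smallskip
\noindent{\em Step 3: approximate twice.} The image of $\rho$ under $\iota$ lies in $\core(w)$ and gives mass $\rho(V_j)$ to the clopen set $W \times \{j\}$. Since $B$ is full, the Density Lemma gives $\lambda \in \core(w)$, concentrated on $B$, with
\[
|\lambda(W \times \{j\}) - \rho(V_j)| < \varepsilon \quad \text{for all } j.
\]
Since $\iota(K)$ is full, the same lemma gives measures $\lambda_n \in \core(w)$, concentrated on $\iota(K)$, that converge to $\lambda$.

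Let $\rho_n$ be the projection of $\lambda_n$ to $W$. It is concentrated on $K$. It lies in $\core(\gamma)$, since $\rho_n(U) \le w(U \times \{1,\ldots,m\}) = \gamma(K \cap U)$ for open $U \subseteq W$. And $\rho_n(V_j) = \lambda_n(W \times \{j\})$, which converges to $\lambda(W \times \{j\})$. So, for large $n$, the measure $\rho_n$ has mass greater than $c$ and lies in $N$ by (\ref{nbhd}). In $M(W)$, the $\rho_n$ converge to the projection of $\lambda$, which is concentrated on $H_i$, as required.

\smallskip
\noindent{\em Step 4: build the family.} Apply the Tree Lemma to $e : D \to M(W)$, with $Y_i$ the set of measures concentrated on $H_i$. It gives an intertwined family $S$ within the closure of $D$ in $M(W)$. Every member of that closure lies in $\core(\gamma)$ and has mass at least $c$.
\end{proof}

\section{More on the Least Failure}

Lin asks what has to be given up if we insist on pointwise consistency. Measured by a capacity, the answer is the same for all three of his ways.

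\begin{corollary}
For any problem and any capacity $\gamma$, the least failure equals each of the following:
\begin{enumerate}
\item the infimum of $\gamma(H_0 \,\triangle\, H_0')$ over partitions $W = H_0' \cup H_1'$ that have a pointwise consistent test;
\item the infimum of $\gamma(W \setminus F)$ over closed assumptions $F \subseteq W$ on which some test is consistent.
\end{enumerate}
\end{corollary}

\begin{proof}
A test as in 1 or 2 fails, in the original problem, only within the set being measured. So each infimum is at least the least failure. Conversely, let $\phii^*$ be optimal and let $O \supseteq \Fail(\phii^*)$ be open. For 2, take $F = W \setminus O$. For 1, take $H_0' = H_0 \setminus O$ and $H_1' = H_1 \cup O$, and glue $\phii^*$ on $F$ to the constant test $1$ on the $F_\sigma$ set $O$. Each choice costs at most $\gamma(O)$.
\end{proof}

Next, suppose that we have a probability distribution over background assumptions, rather than over states of the world. There may be a continuum of such assumptions, overlapping in any way. As far as pointwise consistency goes, it does not help to be told which one holds.

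\begin{corollary}
In a Borel problem, let $R$ be a random compact subset of $W$, defined on a complete probability space. There is one test $\phii^*$ such that, with probability one, if any test is consistent on all of $R$, then so is $\phii^*$.
\end{corollary}

\begin{proof}
Let $\gamma_R(U)$ be the probability that $R$ meets the open set $U$. For Borel $B$, the event that $R$ meets $B$ is measurable, since the compact sets meeting $B$ form an analytic set. Its probability is at most $\gamma_R(B)$. Equality holds for compact $B$, by shrinking neighborhoods of $B$, and hence for all Borel $B$, by capacitability.

Take $K$ from the Exhaustion Lemma, for $\gamma_R$ and the weak topology, and let $\phii^*$ be consistent outside $K$. The closure $R'$ of $R \cap K$ is a random compact set, with $\gamma_{R'}(U) = \gamma_R(K \cap U)$ for open $U$. If $O \supseteq H_i \cap U$ is open, then $U \setminus O \in \LL$, so (\ref{min}) gives $\gamma_{R'}(U) \le \gamma_{R'}(O)$. Thus $R'$ meets $H_i \cap U$ with the same probability as it meets $U$.

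Letting $U$ range over a countable base, we find that both hypotheses are dense in $R'$ with probability one. On that event, suppose that $\phii^*$ fails somewhere in $R$. Then $R'$ is nonempty and compact, so by Lin's theorem no test is consistent on all of $R'$.
\end{proof}

\begin{example*}
Take Lin's example, the distribution-free testing of conditional independence given a real variable. It has no pointwise consistent test (Boeken et al.\ 2026; see Sutherland 2026 for arbitrary tests). For the $\varepsilon$-contamination of any prior, the least failure is therefore exactly $\varepsilon$. On the other hand, conditional independence is closed in total variation (Lauritzen 2024). So the Gluing Lemma gives a consistent test on each model that is compact in total variation. By Corollary 2, for any distribution over such models, one test is pointwise consistent on almost every one of them. The models need not share a dominating measure.
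\end{example*}

Finally, in a parametric model we can measure failure without choosing any prior. Let $\Theta \subseteq [0,1)^d$ be Borel, let $\theta \mapsto \PP_\theta$ be a homeomorphism of $\Theta$ onto $W$, and identify the two spaces.

\begin{theorem}
For any Borel problem on such a model and any $s>0$, the following are equivalent:
\begin{enumerate}
\item Every test fails on a set of positive $s$-dimensional Hausdorff measure.
\item For some $C$, there is an intertwined family of priors, each of which gives mass at most $Cr^s$ to every ball of radius $r$.
\end{enumerate}
The least Hausdorff dimension of a failure set is attained, and it is the supremum of the numbers $s$ that satisfy 2 $($or $0$ if there are none$)$.
\end{theorem}

\begin{proof}
Let the {\em cost} of a collection of half-open dyadic subcubes of $[0,1)^d$ be the sum of the $s$th powers of their side lengths. Let $m_s(A)$ be the infimum of the costs of covers of $A$. It vanishes exactly when $A$ has $s$-dimensional Hausdorff measure zero. I recall why $m_s$ is 2-alternating and continuous from below.

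Given covers of $A$ and of $B$, each by disjoint cubes, pool them, keeping repetitions. One copy of each maximal cube gives a cover of $A \cup B$, and the remaining cubes cover $A \cap B$. This proves the first property. For the second, let $A_n$ increase, and cover $A_n$ at cost at most $m_s(A_n) + \varepsilon 2^{-n}$. By pooling and induction, the maximal cubes of the first $n$ covers cost at most $m_s(A_n) + \varepsilon(1-2^{-n})$. The maximal cubes of all the covers together cover $\bigcup_n A_n$, and any finitely many of them are maximal among the first $n$ covers for large $n$. So they cost at most $\sup_n m_s(A_n) + \varepsilon$.

Thus $m_s$, on the open subsets of $\Theta$, defines a capacity $\gamma_s$. Adding to each cube of a cover its neighbors shows that $m_s \le \gamma_s \le 3^d m_s$ on all subsets of $\Theta$. Since the least failure is attained, condition 1 says that it is positive for $\gamma_s$. By Theorem 2, this holds iff $\core(\gamma_s)$ contains an intertwined family of positive weight.

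Members of $\core(\gamma_s)$ give mass at most $2^d (4r)^s$ to open balls of radius $r$. So dividing each member of such a family by its total mass yields condition 2. Conversely, the priors in condition 2 give mass at most $C d^{s/2} \ell^s$ to cubes of side $\ell$. So dividing them by $C d^{s/2}$ puts them in $\core(\gamma_s)$. The last assertion follows from the equivalence and Theorem 1.
\end{proof}

\begin{example*}
Fix $p \in (0,1)$. For a coin with bias in $[0,1)$, let $H_0$ say that the binary digits of the bias contain ones with limiting frequency $p$, and let $H_1$ deny this. The least dimension of failure is exactly
\[
h(p) = -p\log_2 p - (1-p)\log_2(1-p).
\]
The constant test $1$ fails just on $H_0$, which has this dimension (Eggleston 1949).

For the lower bound, take $m$ large and $k = \lfloor pm \rfloor$. For $a \in \{k,k+1\}^{\NN}$, let the prior $\rho_a$ draw the digits in independent blocks of length $m$, the $j$th block uniformly among those with $a_j$ ones. The map $a \mapsto \rho_a$ is continuous. The sequences $a$ with limiting average $pm$ are dense and give priors on $H_0$. Those eventually equal to $k+1$ are dense and give priors on $H_1$. So condition 2 holds with $s = \frac1m \log_2 \min\{\binom{m}{k}, \binom{m}{k+1}\}$, which tends to $h(p)$.

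Together with the example in Section 3, this gives every value in $[0,1]$. In all these problems both hypotheses are dense, so Lin's theorem delivers the same verdict on each.
\end{example*}

\section{A Characterization of the Always Achievable}

So far the problem has been fixed. Now fix the standard and let the problem vary. Let $\Theta$ be a Polish space of states of the world. A sense of ``almost all'' is a $\sigma$-ideal $\II$ of Borel subsets of $\Theta$. Call a Borel set {\em positive} iff it is not in $\II$.

A {\em problem over $\Theta$} is a Borel problem together with a Borel map $\theta \mapsto \PP_\theta$ from $\Theta$ to $W$, not necessarily injective. A test {\em achieves} $\II$ iff $\{\theta : \PP_\theta \in \Fail(\phii)\} \in \II$. Call $\II$ {\em definable} iff the positive compact sets form an analytic subset of the space of compact subsets of $\Theta$. A {\em continuous submeasure} is a finite, nonnegative, monotone, subadditive function $\nu$ on the Borel sets such that $\nu(B_n) \to 0$ whenever $B_n$ decreases to $\varnothing$. For $f, g \in \NN^\NN$, write $f \le^* g$ iff $f(n) \le g(n)$ for all large $n$.

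\begin{theorem}
For any $\sigma$-ideal $\II$ of Borel subsets of $\Theta$, the following are equivalent:
\begin{enumerate}
\item In every problem over $\Theta$, some densely consistent test achieves $\II$.
\item For every Borel $u : \Theta \to [0,1]$, some test achieves $\II$ in the problem of whether a coin's bias $u(\theta)$ is rational.
\item For every Borel $f : \Theta \to \NN^\NN$, there is $g \in \NN^\NN$ such that $f(\theta) \le^* g$ for all $\theta$ outside a set in $\II$.
\end{enumerate}
They follow from the next condition, and are equivalent to it if $\II$ is definable:
\begin{enumerate}
\item[4.] $\II$ consists of the null sets of a continuous submeasure.
\end{enumerate}
\end{theorem}

\begin{remark*}
Submeasures cannot be replaced by priors. Talagrand (2008) constructed a continuous submeasure on the Cantor space whose null sets are not those of any measure. Its standard $\II$ is always achievable. Yet no prior has all its null sets in $\II$. Otherwise, deleting a member of $\II$ of largest prior probability would leave a measure whose null sets are exactly $\II$.
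\end{remark*}

The link between condition 3 and approximation by $F_\sigma$ sets is familiar from the study of special sets of reals (Rothberger 1939; Scheepers \& Tsaban 2002). The step from definability to submeasures follows the approach of Farah \& Zapletal (2004). It uses two published results:
\begin{itemize}
\item (Feng 1993.) Given an open, symmetric, irreflexive relation on an analytic set, either the set contains a Cantor set of pairwise related points, or it is a countable union of sets that contain no related pair.
\item (Todorcevic 2004.) A complete Boolean algebra carries a strictly positive continuous submeasure if it is a countable union of sets with no infinite antichain and is weakly distributive. The latter means that, given countably many maximal antichains, every nonzero element lies above a nonzero element that meets only finitely many members of each.
\end{itemize}

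\begin{proof}[Proof of Theorem 4]
Part $1 \To 2$ is immediate.

\smallskip
\noindent{\em Part $2 \To 3$.} Suppose that $f$ violates 3. Then some coordinate of $f$ has infinitely many positive level sets; otherwise each coordinate would be bounded outside a set in $\II$. Divide the level sets of that coordinate into two groups, each with infinitely many positive members, and let $B$ and $B'$ be their unions. On one of these, say $B$, there is no $g$ such that $f \le^* g$ outside a set in $\II$.

Let $\kappa$ be a homeomorphism from $\NN^\NN$ onto the irrationals in $[0,1]$, and put $u = \kappa \circ f$ on $B$. On $B'$, let $u$ be constant and rational on each level set, in such a way that every rational in $[0,1]$ is its value on some positive set. Let $H_1$ say that the bias is irrational, and suppose that $\phii$ achieves $\II$. Then $\phii$ is consistent at every rational. Hence the compact sets
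\[
Z_k = \bigl\{ p \in [0,1] : \PP_p^n\{\phii_n = 1\} \ge \tfrac12 \text{ for all } n \ge k \bigr\}
\]
contain no rationals, where $\PP_p$ is the coin of bias $p$. So each $\kappa^{-1}(Z_k)$ is compact, and is bounded coordinatewise by some $g_k$. For all $\theta \in B$ outside a set in $\II$, the bias $u(\theta)$ lies in some $Z_k$. For these $\theta$ we have $f(\theta) \le^* g$, where $g(n) = \max_{k \le n} g_k(n)$. This contradicts the choice of $B$.

\smallskip
\noindent{\em Part $3 \To 1$.} Let $u$ be a Borel map from $\Theta$ to a Polish space, and let $A$ be a Borel subset of that space. I claim that
\begin{equation}\label{inner}
u^{-1}(A \setminus A') \in \II \quad \text{for some $\sigma$-compact } A' \subseteq A.
\end{equation}
There is a continuous bijection $h$ from a closed set $F \subseteq \NN^\NN$ onto $A$, and its inverse is Borel (Kechris 1995, Theorems 13.7 and 15.1). Apply 3 to the map that equals $h^{-1} \circ u$ on $u^{-1}(A)$ and is constant elsewhere, obtaining $g$. The set $\{z \in F : z \le^* g\}$ is $\sigma$-compact, and its image under $h$ serves as $A'$.

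Now apply (\ref{inner}) to $\theta \mapsto \PP_\theta$ and to each $H_i$. Add a countable dense subset of $H_i$ to the resulting $\sigma$-compact set. The Gluing Lemma gives a test consistent on both sets.

\smallskip
\noindent{\em Part $4 \To 3$.} A continuous submeasure $\nu$ is countably subadditive. Choose $g(n)$ so that $\nu\{\theta : f(\theta)(n) > g(n)\} \le 2^{-n}$. Then the set of $\theta$ for which this inequality holds infinitely often is null.

\smallskip
\noindent{\em Part $3 \To 4$, for definable $\II$.} We may assume that $\Theta$ is positive. Apply Feng's theorem to the positive compact sets and the relation of disjointness. Suppose that there is a Cantor set of pairwise disjoint positive compact sets. Their union is compact, and the map that sends a point of it to the member containing that point is continuous. Compose this map with a Borel surjection onto $\NN^\NN$, and extend it to $\Theta$ by a constant. The result takes every value on a positive set, contrary to 3. So the positive compact sets fall into classes $\mathcal{A}_1, \mathcal{A}_2, \ldots$, none of which has two disjoint members.

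By (\ref{inner}), with $u$ the identity, every positive set contains a positive compact set. Let $\mathcal{B}_n$ consist of the Borel sets $B$ such that $B \setminus N$ contains a member of $\mathcal{A}_n$ for every $N \in \II$. Every positive $B$ lies in some $\mathcal{B}_n$. Otherwise, removing countably many members of $\II$ from $B$ would leave a positive set with no positive compact subset. Any two sets $B, B' \in \mathcal{B}_n$ have positive intersection. Otherwise $B \setminus B'$ and $B' \setminus B$ would contain disjoint members of $\mathcal{A}_n$.

So the algebra of Borel sets modulo $\II$ satisfies Todorcevic's chain condition. Its antichains are countable, and it is $\sigma$-complete, so it is complete. Countably many maximal antichains can be represented by the level sets of the coordinates of a Borel map $f : \Theta \to \NN^\NN$. Take $g$ as in 3. Up to a member of $\II$, the space $\Theta$ is covered by the countably many sets $\{f \le g'\}$, where $g'$ differs from $g$ in finitely many places. Each of these meets only finitely many members of each antichain. So the algebra is weakly distributive. Todorcevic's theorem gives a strictly positive continuous submeasure on it, which lifts to a continuous submeasure on the Borel sets whose null sets are $\II$.
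\end{proof}

\section*{References}

\begin{description}
\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J. M. (2026) Topological Criteria for Hypothesis Testing with Finite-Precision Measurements. arXiv:2601.13946.

\item Choquet, G. (1954) Theory of Capacities. {\em Annales de l'Institut Fourier} 5: 131--295.

\item Cover, T. M. (1973) On Determining the Irrationality of the Mean of a Random Variable. {\em Annals of Statistics} 1: 862--871.

\item Dembo, A., \& Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. {\em Annals of Statistics} 22: 106--117.

\item Doob, J. L. (1949) Application of the Theory of Martingales. In {\em Le Calcul des Probabilit\'es et ses Applications}, 23--27. Paris: CNRS.

\item Eggleston, H. G. (1949) The Fractional Dimension of a Set Defined by Decimal Properties. {\em Quarterly Journal of Mathematics} 20: 31--36.

\item {\em Exact Exceptional Sets in Cover's Rationality Problem}. Preprint, arXiv:2612.45222.

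\item Falconer, K. J. (1994) Sets with Large Intersection Properties. {\em Journal of the London Mathematical Society} 49: 267--280.

\item Farah, I., \& Zapletal, J. (2004) Between Maharam's and von Neumann's Problems. {\em Mathematical Research Letters} 11: 673--684.

\item Feng, Q. (1993) Homogeneity for Open Partitions of Pairs of Reals. {\em Transactions of the American Mathematical Society} 339: 659--684.

\item Fuglede, B. (1971) The Quasi Topology Associated with a Countably Subadditive Set Function. {\em Annales de l'Institut Fourier} 21(1): 123--169.

\item Genin, K., \& Kelly, K. T. (2017) The Topology of Statistical Verifiability. {\em Electronic Proceedings in Theoretical Computer Science} 251: 236--250.

\item Huber, P. J., \& Strassen, V. (1973) Minimax Tests and the Neyman--Pearson Lemma for Capacities. {\em Annals of Statistics} 1: 251--263.

\item Hurewicz, W. (1928) Relativ perfekte Teile von Punktmengen und Mengen (A). {\em Fundamenta Mathematicae} 12: 78--109.

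\item Kechris, A. S. (1995) {\em Classical Descriptive Set Theory}. New York: Springer.

\item Kechris, A. S., Louveau, A., \& Woodin, W. H. (1987) The Structure of $\sigma$-Ideals of Compact Sets. {\em Transactions of the American Mathematical Society} 301: 263--288.

\item Kleijn, B. J. K. (2017) On the Frequentist Validity of Bayesian Limits. arXiv:1611.08444.

\item Lauritzen, S. (2024) Total Variation Convergence Preserves Conditional Independence. {\em Statistics \& Probability Letters} 214.

\item Lin, H. (2026) Meager Success: A Theory of the Unlearnable for Hypothesis Testing. arXiv preprint, July 2026.

\item Rothberger, F. (1939) Sur un ensemble toujours de premi\`ere cat\'egorie qui est d\'epourvu de la propri\'et\'e $\lambda$. {\em Fundamenta Mathematicae} 32: 294--300.

\item Scheepers, M., \& Tsaban, B. (2002) The Combinatorics of Borel Covers. {\em Topology and its Applications} 121: 357--382.

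\item Sutherland, D. J. (2026) Conditional Independence Is Not (Quite) Pointwise Testable. arXiv:2609.24221.

\item Talagrand, M. (2008) Maharam's Problem. {\em Annals of Mathematics} 168: 981--1009.

\item Todorcevic, S. (2004) A Problem of von Neumann and Maharam about Algebras Supporting Continuous Submeasures. {\em Fundamenta Mathematicae} 183: 169--183.
\end{description}

\end{document}
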